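# Minimax Optimal Kernel Operator Learning with Fewer Solves than Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilevel training learns a Hilbert–Schmidt operator between two Sobolev reproducing kernel Hilbert spaces at the minimax rate $N^{-\eta}$. The algorithm of Jin, Lu, Blanchet and Ying solves one ridge regression per level. It uses $O(\ln\ln N)$ levels, or $O(\ln N)$ in the critical case where the bias and variance contours coincide. In this paper, we determine how many linear solves and matrix products the optimal rate requires. The answer is $\Theta((\ln\ln N)^{1/3})$ in the non-critical case and $\Theta(\ln\ln N)$ in the critical case. More generally, the best exponent attainable with $m$ such operations is $\eta-2^{-\Theta(m^3)}$ in the first case and $\eta-2^{-\Theta(m)}$ in the second. The cube root is attained by replacing the ridge parameter with an operator, so that one solve serves many levels. The lower bound holds even if the algorithm is tuned with knowledge of the true operator.

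## 1 Introduction

Learning a linear map between function spaces is a basic task in scientific computing, functional data analysis and conditional mean embedding [1, 2, 3]. Jin, Lu, Blanchet and Ying [1] found its minimax rate when smoothness is measured on both the input and the output side. In their analysis, each output frequency must be regularized at a strength lying between a *bias contour* and a *variance contour*. Their multilevel estimator fits a staircase between the two contours and runs one ridge regression for each step.

Each step costs a linear solve with the empirical covariance, which is the reason to keep the staircase short. But the number of steps and the number of solves need not be equal, since the result of one solve can be used to build the next system. We therefore ask:

> *How many solves and matrix products does a minimax optimal operator estimator need?*

We answer this in the usual cost model for matrix functions, where matrices can be added, scaled, multiplied and inverted.

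| Cost of the optimal rate | Contours distinct | Contours coincide |
|---|---|---|
| Solves used in [1] | $O(\ln\ln N)$ | $O(\ln N)$ |
| Solves and products needed | $\Theta((\ln\ln N)^{1/3})$ | $\Theta(\ln\ln N)$ |
| The same, also charging sums and scalings | $\Theta((\ln\ln N)^{1/2})$ | $\Theta(\ln\ln N)$ |

The result is not only about very large $N$. For a fixed budget of $m$ operations and distinct contours, scalar ridge solves miss the optimal exponent by $2^{-\Theta(m)}$, while the best algorithm misses it by $2^{-\Theta(m^3)}$.

### 1.1 Related Work

**Learning linear operators.** Rates for linear operator learning appear in [2, 3], and the two-sided problem studied here is due to [1]. The closest later work is by Chen and Sanz-Alonso [4]. They treat operator-norm loss, give different scales different sample sizes, and obtain the optimal cost among dense least-squares implementations. They reduce the size of the regressions, whereas we study the number of matrix operations and do not prescribe a least-squares form. To our knowledge, the counts in [1] had been neither improved nor bounded from below.

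**Spectral regularization.** The statistical part of our upper bound is the standard analysis of spectral filters [5, 6], and we claim no novelty for it. For scalar outputs, [7, 8] study how many self-distillation steps are needed to realize an optimal shrinkage rule. In our problem one solve already gives the optimal rate for any single output coordinate, and the cost comes from serving all coordinates together.

**Algebraic complexity.** Paterson and Stockmeyer [9] evaluate a polynomial of degree $n$ with $O(\sqrt n)$ nonscalar multiplications. Strassen [10] proved lower bounds for polynomials with rapidly growing coefficients. Baur and Halupczok [11] obtained such bounds for all polynomials vanishing on a rapidly growing sequence. Our Lemma A.2 adapts this line of argument, which is also the origin of the cube-root count in the lower bound. Our algorithm for the critical case uses the arithmetic–geometric mean recursion behind optimal ADI parameters and scaled Newton iterations [12, 13, 14].

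### 1.2 Contribution

- We reduce statistical accuracy to an algebraic property: the common denominator of an accurate estimator must change its dominant monomial near each of a prescribed set of places between the contours. This gives a lower bound for every number of operations, valid under arbitrary tuning.
- We introduce an operator-valued ridge parameter whose powers reproduce many levels at once. With it, $O(m)$ operations implement $m^3$ levels, which matches the lower bound.
- We show that for distinct contours, the $O(\ln\ln N)$ count of [1] is optimal among methods built from scalar ridge solves. Our improvement therefore cannot come from placing or combining the levels differently.

## 2 Problem Formulation

### 2.1 Preliminary

We use the setting of [1]. Let $\mathcal H_K,\mathcal H_L$ be separable Hilbert spaces. We observe $N$ independent pairs with law $P_{KL}$,
$$v_l=\mathcal A_0u_l+\varepsilon_l,\qquad 1\le l\le N.$$
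The covariance $\mathcal C_{KK}=\mathbb E\,u\otimes u$ has an orthonormal eigenbasis $(\phi_i)$ with eigenvalues $\mu_i$. The output Sobolev scale is given by a known orthonormal basis $(\psi_j)$ and known weights $\rho_j$. The $(\beta,\gamma)$-norm is
$$\|T\|_{\beta,\gamma}^2=\sum_{i,j}\mu_i^{1-\beta}\rho_j^{-(1-\gamma)}\langle\psi_j,T\phi_i\rangle^2 .$$
Fix $0\le\beta'<\beta<1$ and $0\le\gamma<\gamma'<1$. The *error* of an estimator is $\|\hat{\mathcal A}-\mathcal A_0\|_{\beta',\gamma'}^2$.

**Assumption 1 (Capacity).** $1\ge\mu_i\asymp i^{-1/p}$ and $1\ge\rho_j\asymp j^{-1/q}$, with $p,q\in(0,1)$.

**Assumption 2 (Embedding).** $\|\mathcal C_{KK}^{-(1-\alpha)/2}u\|\le A_1$ almost surely, where $0<\alpha\le\beta$.

**Assumption 3 (Noise).** $\mathbb E[\varepsilon\mid u]=0$ and $\mathbb E[\varepsilon\otimes\varepsilon\mid u]\preceq V$ for some $V$ with $\operatorname{tr}V\le\sigma^2$.

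**Assumption 4 (Source).** $\|\mathcal A_0\|_{\beta,\gamma}\le B$.

Let $\mathcal P$ be the class of laws satisfying these assumptions for given $\mathcal C_{KK}$ and given $A_1,B,\sigma>0$. We assume it is nonempty. All constants depend only on $\mathcal P,\beta',\gamma'$. The range $\alpha\le\beta$ is the one in which the bounds of [1] match. There the minimax exponent is
$$\eta=\min\Big\{\frac{\beta-\beta'}{\beta+p},\ \frac{\gamma'-\gamma}{1-\gamma}\Big\}.$$
We call the problem *input-limited* if the first term is strictly smaller, *output-limited* if the second is, and *critical* if they are equal.

### 2.2 Problem Formulation

Write $\hat{\mathcal C}_{KK}=\frac1N\sum_l u_l\otimes u_l$ and $\hat{\mathcal C}_{LK}=\frac1N\sum_l v_l\otimes u_l$.

**Definition 1 (Program).** A program manipulates *square* values $X:\mathcal H_K\to\mathcal H_K$ and *rectangular* values $Z:\mathcal H_K\to\mathcal H_L$. It starts from $I$, $\hat{\mathcal C}_{KK}$ and $\hat{\mathcal C}_{LK}$, applies finitely many of the following instructions to earlier values, and returns a rectangular value.

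- *Matrix operations:* $XX'$, $\ XX'^{-1}$, $\ ZX$, $\ ZX^{-1}$.
- *Linear operations:* $X+X'$, $\ \theta X$ with $\theta\in\mathbb R$, $\ Z+Z'$, $\ \mathsf DZ$ with $\mathsf D$ bounded and diagonal in $(\psi_j)$.

The program is *defined on the sample* if every operator it inverts is boundedly invertible. An *$(m,k)$-program* uses at most $m$ matrix operations and at most $k$ linear operations. We allow $k=\infty$, which makes linear operations free.

A square value is represented by a matrix of size at most $N\times N$ on the span of the inputs, together with one scalar. So matrix operations are dense products and solves, while linear operations cost time linear in the number of entries.

For $m\le k\le\infty$, put $\bar k=\min\{k,m^2\}$ and
$$\Gamma=\begin{cases}m\bar k&\text{in the non-critical case},\\ m&\text{in the critical case.}\end{cases}$$

### 2.3 Examples

**Example 2.1 (Multilevel ridge regression).** The estimator of [1] is $\sum_{i=1}^L\mathsf D_i\hat{\mathcal C}_{LK}(\hat{\mathcal C}_{KK}+\lambda_iI)^{-1}$, where the $\mathsf D_i$ project onto bands of output frequencies. It is an $(L,O(L))$-program.

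**Example 2.2 (Iterative methods).** Call a program a *ridge program* if all its matrix operations have the form $Z(\hat{\mathcal C}_{KK}+\lambda I)^{\pm1}$ with $\lambda\in\mathbb R$. This covers Example 2.1, iterated Tikhonov regularization, ridge boosting and self-distillation, and gradient descent with output-dependent step sizes. If the scalars may depend on the data, it also covers conjugate gradients run on each output coordinate.

## 3 Algebraic Lower Bound

In this section, we bound from below the error of every program with a given budget.

**Theorem 1.** There is a constant $C$ with the following property. Let $2\le m\le k\le\infty$ and $\ln N\ge2^{C\Gamma}$. Then there is $P_{KL}\in\mathcal P$, with Gaussian noise, such that with probability at least $0.99$ the output of *every* $(m,k)$-program defined on the sample satisfies
$$\|\hat{\mathcal A}-\mathcal A_0\|_{\beta',\gamma'}^2\ \ge\ N^{-\eta+2^{-C\Gamma}} .$$

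**Remark 1.** The event in Theorem 1 does not depend on the program. The instructions and all their scalars may be chosen by cross-validation, from the empirical eigenvalues, or with knowledge of $\mathcal A_0$.

Ridge programs obey a stronger bound.

**Theorem 2.** For ridge programs with $m\ge2$ matrix operations, the conclusion of Theorem 1 holds with right-hand side

- $N^{-\eta+2^{-Cm}}$ in the non-critical case, provided $\ln N\ge2^{Cm}$;
- $N^{-\eta+1/(Cm)}$ in the critical case, provided $\ln N\ge Cm^3$.

In particular, a rate-optimal ridge program needs $\Omega(\ln\ln N)$ operations in the non-critical case. Both theorems are proved in Appendix A.

## 4 On the Shape of the Filters

In this section, we describe what an accurate program has to compute. Every program acts row by row:
$$\hat{\mathcal A}^*\psi_j=g_j(\hat{\mathcal C}_{KK})\,\hat{\mathcal C}_{LK}^*\psi_j,\tag{1}$$
where the *filter* $g_j$ is a rational function. Put
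$$a=\beta-\beta',\qquad\bar a=\beta'+p,\qquad b=\gamma'-\gamma,\qquad\bar b=1-\gamma'.$$
We use the logarithmic coordinates $s=\ln(1/\lambda)$ for a regularization strength and $t_j=\ln(1/\rho_j)$ for a row. Ridge regression on row $j$ has squared bias of order $e^{-as-bt_j}$ and variance of order $e^{\bar as+\bar bt_j}/N$. Setting each equal to $N^{-\eta}$ gives the two contours of [1]:
$$s_{\rm bias}(t)=\frac{\eta\ln N-bt}{a},\qquad s_{\rm var}(t)=\frac{(1-\eta)\ln N-\bar bt}{\bar a}.$$
Let $s_*=\ln N/(\beta+p)$, $\lambda_*=e^{-s_*}$ and $t_{\max}=\eta\ln N/b$. Measure positions from a point where the contours meet:
$$(z,y)=\begin{cases}(s_*-s,\ t)&\text{input-limited or critical},\\ (s,\ t_{\max}-t)&\text{output-limited.}\end{cases}\tag{2}$$
Write $y_j$ for the coordinate of row $j$. For $0\le t\le t_{\max}$, the region $s_{\rm bias}(t)\le s\le s_{\rm var}(t)$ becomes the cone
$$v_-y\le z\le v_+y,\tag{3}$$
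where $v_-\le v_+$ are the numbers $b/a$ and $\bar b/\bar a$ in increasing order. They are equal exactly in the critical case.

### 4.1 Intuitive Explanation

Suppose $v_-<v_+$. The function $xg_j(x)$ must pass from about $1$ to about $0$ at a position $z\asymp y_j$. The numbers $y_j$ range up to order $\ln N$, so transitions are needed on about $\ln\ln N$ dyadic scales of $z$.

A program with $m$ matrix operations can use about $m^2$ independent scalars. Its degrees are at most $2^m$, so by taking powers it can spread each scalar over about $m$ dyadic scales. It should therefore reach about $m^3$ scales, or $mk$ scales if it has only $k<m^2$ scalars.

When $v_-=v_+$, about $\ln N$ separate transitions are needed. The only limit is then the degree $2^m$.

### 4.2 Regularization via Ridge-like Filters

To use this room, we give up exact ridge regression.

**Definition 2.** A function $g$ is *ridge-like at $\lambda$* if, for all $x\ge0$,
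$$|g(x)|\le\frac8{x+\lambda},\qquad|1-xg(x)|\le\frac{8\lambda}{x+\lambda}.$$

**Theorem 3.** Let $\Delta\ge0$. For each $j$ with $t_j\le t_{\max}$, let $g_j$ be a deterministic filter that is ridge-like at $e^{-s_j}$, where
$$0\le s_j\le s_*,\qquad s_{\rm bias}(t_j)-\Delta\le s_j\le s_{\rm var}(t_j)+\Delta .$$
Let $g_j=0$ for the other rows. Then for $N\ge N_0$ and every $P_{KL}\in\mathcal P$, the estimator (1) has error at most $Ce^{2\Delta}N^{-\eta}$ with probability at least $0.99$.

The proof is in Appendix B. Apply Theorem 3 to $m$ ordinary ridge filters, with geometrically spaced $z$ in the non-critical case and equally spaced $z$ in the critical case. This shows that the exponents in Theorem 2 are sharp up to the value of $C$.

## 5 Multilevel Learning with an Operator-Valued Ridge Parameter

In this section, we construct a program that matches Theorem 1. We describe the non-critical case here and treat the critical case in Appendix C.2.

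Fix integers $H,r,n\ge1$ and a number $\Delta\ge1$. Put
$$M=2^r,\qquad z_i=\Delta M^i,\qquad\mathcal E=\{h2^d:\ H\le h<2H,\ 0\le d<r\},$$
with $h,d$ integers. The *levels* are the $nHr$ numbers $z=z_i\nu/H$ with $0\le i<n$ and $\nu\in\mathcal E$. They form $n$ blocks $[z_i,z_{i+1})$, which are dilates of one another.

For $\xi>0$, define the sharp step
$$T_z(\xi)=\frac{\xi^{2M}}{\xi^{2M}+e^{2Mz}} .$$
For each parity $\iota\in\{0,1\}$, define
$$\Lambda_\iota(\xi)=e^{z_\iota/H}+\sum_{\substack{\iota<i<n\\ i\equiv\iota\ (\mathrm{mod}\ 2)}}\big(e^{z_i/H}-e^{z_{i-2}/H}\big)\,T_{z_i/4}(\xi).\tag{4}$$
When $\ln\xi$ is near a block $i$ of parity $\iota$, this function is very close to the constant $e^{z_i/H}$. Hence the single ridge smoother
$$\Phi_{\iota,\nu}(\xi)=\frac{\xi}{\xi+\Lambda_\iota(\xi)^\nu}$$
makes the transition at $\ln\xi=z_i\nu/H$ in every block of that parity. Each row then selects the block it needs. For the level $z=z_i\nu/H$, with $\iota$ the parity of $i$, set
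$$F_z=T_{z_{i+1}}+(T_{z_i}-T_{z_{i+1}})\,\Phi_{\iota,\nu}.\tag{5}$$
With $x'=x+\lambda_*$, the filter of a row assigned to level $z$ is
$$g(x)=\begin{cases}F_z(x'/\lambda_*)/x'&\text{input-limited},\\ \big(1-F_z(1/x')\big)/x'&\text{output-limited.}\end{cases}\tag{6}$$
For fixed $H$, all rows together cost $O(r+\sqrt n)$ matrix operations. Taking $n=r^2$ gives order $r^3$ levels for the price of $O(r)$ operations.

**Theorem 4.** There are constants $c,C,m_0,N_0>0$ such that, for all $k\ge m\ge m_0$ and $N\ge N_0$, some $(m,k)$-program satisfies
$$\|\hat{\mathcal A}-\mathcal A_0\|_{\beta',\gamma'}^2\le C\,N^{-\eta+2^{-c\Gamma}}$$
with probability at least $0.99$, for every $P_{KL}\in\mathcal P$. The program does not depend on the data or on the eigenvectors of $\mathcal C_{KK}$.

**Corollary 5.1.** Fix $\tau\ge0$ and a sufficiently large constant $C'$. Consider estimators computed by programs, possibly chosen from the data, whose error is at most $C'N^{-\eta}\ln^\tau N$ with probability at least $0.99$ for every $P_{KL}\in\mathcal P$. As $N\to\infty$:

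1. In the non-critical case, the least worst-case number of matrix operations is $\Theta((\ln\ln N)^{1/3})$. The least worst-case total number of instructions is $\Theta((\ln\ln N)^{1/2})$.
2. In the critical case, both numbers are $\Theta(\ln\ln N)$.

*Proof.* If $2^{c\Gamma}\ge\ln N$, Theorem 4 gives error $O(N^{-\eta})$. If $2^{C\Gamma}\le\sqrt{\ln N}$, Theorem 1 gives error at least $N^{-\eta}e^{\sqrt{\ln N}}$. So the threshold is $\Gamma\asymp\ln\ln N$. Take $k=\infty$ for the first count and $k=m$ for the second. ∎

## 6 Conclusion and Discussion

We determined the trade-off between the number of matrix operations and the learning rate in kernel operator learning, up to the constant multiplying $\Gamma$. For distinct contours, the staircase of [1] is optimal in order among ridge programs, yet its levels can be computed with the cube root of as many operations.

The model has limits. It assumes exact arithmetic, and we make no claim about the numerical stability of (4)–(6). It does not allow entrywise procedures such as an eigendecomposition, so Theorem 1 is not an unconditional bound on running time. It also excludes products such as $Z^*Z$. We leave open whether those products help, as well as the range $\alpha>\beta$.

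## Appendix A. Proof of the Lower Bound

### A.1 Preliminaries on Algebraic Tools

The *weight* of a polynomial is the sum of the absolute values of its coefficients. It is subadditive and submultiplicative.

A number $s$ is a *breakpoint* of a nonzero polynomial $Q=\sum q_ix^i$ if $\max_i|q_i|e^{-is}$ is attained by at least two indices. The logarithm of this maximum is convex and piecewise linear in $s$, with integer slopes. So $Q$ has at most $\deg Q$ breakpoints, and the maximizing index is constant on any interval without one.

**Lemma A.1 (Common denominator).** Let $m\ge2$, $E=2^{4m}$ and $d=5\bar k$. Consider an $(m,k)$-program defined on the sample.

(i) Its filters are $g_j=G_j/Q$, where $Q$ and all $G_j$ are polynomials of degree at most $2^m$, and $Q$ has no zero on the spectrum of $\hat{\mathcal C}_{KK}$. For a ridge program, such a representation exists with degrees at most $m$.

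(ii) For any $\tau>0$, the coefficients of $Q(\tau x)$ are the values, at one point $\theta\in\mathbb R^d$, of integer polynomials of degree at most $E$ and weight at most $2^E$.

*Proof.* (i) We keep all square values and all row filters over one denominator $Q$, starting from $Q=1$. Linear operations do not change $Q$. Consider a matrix operation with operands $U/Q$ and $U'/Q$. The second operand is square, and $U$ depends on the row if the first is rectangular.

- For a product, the new denominator is $Q^2$, the new numerator is $UU'$, and the old numerators are multiplied by $Q$.
- For a solve, the new denominator is $QU'$, the new numerator is $UQ$, and the old numerators are multiplied by $U'$. Here $U'$ has no zero on the spectrum.

Degrees start at most $1$ and at most double at each step. In a ridge program we instead multiply numerators or the denominator by the one factor $x+\lambda$. The filter degrees then start at $0$ and grow by at most one per step.

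(ii) Call $I$, $\hat{\mathcal C}_{KK}$ and the results of square matrix operations *basic*. Each square operand is a linear combination of at most $m+1$ basic values.

If $k\ge m^2$, take the coefficients of these combinations as indeterminates. There are at most $2m(m+1)\le4m^2$ of them. If $k<m^2$, take the at most $k$ scalars of the instructions $\theta X$ as indeterminates. In both cases, each coefficient is an integer polynomial of degree at most $m^2$ and weight at most $2^{m^2}$.

Now $Q$ and the basic numerators are integer polynomials in $x$ and the indeterminates. After $i$ matrix operations, let $\delta_i$ bound both their degree in the indeterminates and the $\log_2$ of their weight. The update rules give $\delta_0=0$ and
$$\delta_{i+1}\le2\big(\delta_i+m^2+\log_2(m+1)\big)\le2\delta_i+4m^2 .$$
Thus $\delta_m\le4m^22^m$. Making $\tau$ one more indeterminate adds at most $2^m$ to the degree, and $5m^22^m\le E$. ∎

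The next lemma follows the method of [10, 11].

**Lemma A.2 (Few scales).** Let $n=3d+4\le E$. Let $q_0,\dots,q_E\in\mathbb Z[\theta_1,\dots,\theta_d]$ have degree at most $E$ and weight at most $2^E$. Then there is no $\theta\in\mathbb R^d$ for which $\sum_iq_i(\theta)x^i$ is nonzero and has breakpoints $\sigma_1,\dots,\sigma_n$ with
$$|\sigma_1|\ge2E^2,\qquad|\sigma_{\nu+1}|\ge4E^2|\sigma_\nu|\quad(1\le\nu<n).$$

*Proof.* Suppose there is. Let $i_\nu\ne i'_\nu$ be maximizing indices at $\sigma_\nu$, and put $r_\nu=q_{i_\nu}(\theta)/q_{i'_\nu}(\theta)$. The numerator and denominator are nonzero, and
$$|\sigma_\nu|\le\big|\ln|r_\nu|\big|\le E|\sigma_\nu| .$$

For $\mathbf e\in\{0,\dots,E-1\}^n$, consider the integer polynomial
$$M_{\mathbf e}=\prod_\nu q_{i_\nu}^{\,e_\nu}\,q_{i'_\nu}^{\,E-1-e_\nu}.$$
It has degree less than $E^3$ and weight at most $2^{E^3}$. A sum of the $M_{\mathbf e}$ over a set of multi-indices is therefore described by $E^{3d}$ integers, each of absolute value at most $E^n2^{E^3}\le2^{2E^3}$. So there are at most $2^{3E^{3d+3}}$ possible sums.

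The number of sets is $2^{E^{3d+4}}$, which is larger. Hence two different sets have the same sum. Subtract the two sums, evaluate at $\theta$, and divide by $\prod_\nu q_{i'_\nu}(\theta)^{E-1}$. This gives
$$\sum_{\mathbf e}c_{\mathbf e}\,r^{\mathbf e}=0,\qquad c_{\mathbf e}\in\{-1,0,1\}\text{ not all zero},\tag{7}$$
where $r^{\mathbf e}=\prod_\nu r_\nu^{e_\nu}$.

If $\nu$ is the last position at which $\mathbf e$ and $\mathbf e'$ differ, then
$$\big|\ln|r^{\mathbf e}|-\ln|r^{\mathbf e'}|\big|\ \ge\ |\sigma_\nu|-E^2\sum_{\nu'<\nu}|\sigma_{\nu'}|\ \ge\ \tfrac12|\sigma_\nu|\ \ge\ E^2 .$$
So the largest nonzero term of (7) exceeds every other term by a factor of at least $\exp(E^2)>E^n$. There are at most $E^n$ terms, so the sum cannot vanish. ∎

**Lemma A.3 (A transition forces a breakpoint).** Let $W=G/Q$ with $\deg G,\deg Q\le D$ and $D\ge2$. Let $h\ge1$, $\Delta\ge8hD^2$ and $s_1+\Delta\le s_3$. Suppose that:

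- for each $0\le i\le D$, the interval $s_1+[2ih,(2i+1)h]$ contains an $s$ with $|W(e^{-s})|\le2$;
- the interval $[s_1+\Delta,s_3]$ contains an $s_2$ with $|W(e^{-s_2})|\ge1/2$;
- for each $0\le i\le D$, the interval $s_3+[2ih,(2i+1)h]$ contains an $s$ with $|W(e^{-s})|\le e^{-\Delta}$.

Then $Q$ has a breakpoint in $[s_1-\Delta,s_3+2\Delta]$.

*Proof.* Otherwise one monomial $q_{i_0}x^{i_0}$ is largest on that whole interval. For $s\in[s_1,s_3+\Delta]$, each other monomial is then at most $e^{-\Delta}$ times it. This range contains all the points in the hypotheses. On it, the Laurent polynomial
$$\tilde W(x)=\frac{G(x)}{q_{i_0}x^{i_0}}=\sum_{i=-i_0}^{D-i_0}p_ix^i$$
satisfies $|W|/2\le|\tilde W|\le2|W|$ at $x=e^{-s}$.

Apply Lagrange interpolation to the polynomial $\xi\mapsto\xi^{i_0}\tilde W(e^{-s_1}\xi)$ at the first group of points. The nodes lie in $[e^{-(2D+1)h},1]$ and have successive ratios at least $2$, so they are at least $e^{-(2D+1)h}$ apart. Each coefficient is thus at most $(D+1)2^De^{(2D+1)Dh}\le e^{5hD^2}$ times the largest absolute value at a node. The same argument applies at $s_3$. We obtain
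$$|p_i|e^{-is_1}\le4e^{5hD^2},\qquad|p_i|e^{-is_3}\le2e^{5hD^2-\Delta}.$$
Use the first bound for $i\ge1$ and the second for $i\le0$. Then
$$|\tilde W(e^{-s_2})|\le4(D+1)e^{5hD^2-\Delta}<1/4 .$$
This contradicts $|W(e^{-s_2})|\ge1/2$. ∎

### A.2 The Hard Distribution

Let $\kappa=5/\min\{a,\bar a\}>5$. The *window* of row $j$ is
$$I_j=[\,s_{\rm bias}(t_j)-3\kappa\Delta,\ \ s_{\rm var}(t_j)+3\kappa\Delta\,].$$

**Lemma A.4.** There is a constant $C_0$ with the following property. Let $D\ge2$ and $\Delta\ge C_0(D^2+n)$. Let $\mathcal J$ be a set of $n$ rows with $t_j\le t_{\max}$ and $I_j\subset[\Delta,s_*]$. Then there are $P_{KL}\in\mathcal P$, with Gaussian noise, and an event of probability at least $0.99$ on which the following holds.

Suppose an estimator (1) has filters $g_j=G_j/Q$, where $Q$ has no zero on the spectrum of $\hat{\mathcal C}_{KK}$ and $\deg Q,\deg(xG_j)\le D$. If its error is at most $e^\Delta N^{-\eta}$, then $Q$ has a breakpoint in $I_j$ for every $j\in\mathcal J$.

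*Proof.* **Inputs and noise.** Taking expectations in Assumption 2 shows that $S=\sum_i\mu_i^\alpha\le A_1^2$. Let $u=\sqrt{\mu_i/\pi_i}\,\phi_i$ with probability $\pi_i=\mu_i^\alpha/S$. This law has covariance $\mathcal C_{KK}$, and it satisfies Assumption 2 because $\|\mathcal C_{KK}^{-(1-\alpha)/2}u\|^2=S$. Moreover, $\hat{\mathcal C}_{KK}$ is diagonal in $(\phi_i)$. Call its entries $\hat\mu_i$.

Let the noise be independent of $u$, with independent $\mathcal N(0,\sigma^2/n)$ coordinates on $\mathcal J$ and zero coordinates elsewhere.

**The operator.** Choose a constant $h\ge3$ so large that the *bands*
$$\mathcal B(s)=\{i:\ s+1\le\ln(1/\mu_i)\le s+h-1\}$$
satisfy $|\mathcal B(s)|\asymp e^{ps}$ for $s\ge0$. For $j\in\mathcal J$, put $s_1=s_{\rm bias}(t_j)-2\kappa\Delta$ and $s_3=s_{\rm var}(t_j)+\kappa\Delta$. Give row $j$ the following disjoint bands, all located inside $I_j$:

- $D+2$ *signal bands*, namely $\mathcal B(s_1+2ih)$ for $0\le i\le D$, and $\mathcal B(s_{\rm bias}(t_j)-\kappa\Delta-h)$;
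- $D+1$ *noise bands*, namely $\mathcal B(s_3+2ih)$ for $0\le i\le D$.

Define $\mathcal A_0$ through its normalized coefficients $\vartheta_{ji}=\rho_j^{-\bar b/2}\mu_i^{(1-\beta')/2}\langle\psi_j,\mathcal A_0\phi_i\rangle\ge0$. If $i$ lies in a signal band $\mathcal B$ of row $j$, set
$$\vartheta_{ji}^2=\frac{B^2\mu_i^a\rho_j^b}{n(D+2)|\mathcal B|},$$
and otherwise set $\vartheta_{ji}=0$. Then $\|\mathcal A_0\|_{\beta,\gamma}^2=\sum\vartheta_{ji}^2\mu_i^{-a}\rho_j^{-b}=B^2$.

**The event.** There are $O(N)$ indices with $\mu_i\ge\lambda_*$, and each has $N\pi_i\gtrsim N^{1-\alpha/(\beta+p)}$. Since $s_*\ge\Delta\ge C_0$, we may assume $N$ is large. By Chernoff's bound, with probability at least $0.995$ all these indices satisfy $\hat\mu_i/\mu_i\in[1/2,2]$. In particular, $\ln(1/\hat\mu_i)\in[s,s+h]$ on each chosen band $\mathcal B(s)$.

Condition on such inputs, and write $W_j(x)=xg_j(x)$. For $i$ in a band of row $j$, the entry $(j,i)$ contributes
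$$\big(W_j(\hat\mu_i)(\vartheta_{ji}+\zeta_{ji})-\vartheta_{ji}\big)^2,\qquad\zeta_{ji}=\Big(\frac{\sigma^2\rho_j^{-\bar b}\mu_i^{1-\beta'}}{nN\hat\mu_i}\Big)^{1/2}\chi_{ji},\tag{8}$$
to the error. Here the $\chi_{ji}$ are independent standard normal variables that do not depend on the estimator.

Call an index *typical* if $0.1\le|\chi_{ji}|\le2$. This has probability greater than $0.8$. By Hoeffding's inequality, at least half of every band is typical, except with probability at most $n(2D+3)\exp(-ce^{p\Delta})\le0.005$. This defines the event.

**Reading off the filter.** Suppose the error is at most $e^\Delta N^{-\eta}$. On a band $\mathcal B=\mathcal B(s)$, measure squares in units of $N^{-\eta}/|\mathcal B|$. The band contains a typical index at which (8) is at most $2e^\Delta$. At that index,
$$\zeta_{ji}^2\asymp n^{-1}e^{\bar a(s-s_{\rm var}(t_j))}.$$

On a signal band, $\zeta_{ji}^2\le C$ and $\vartheta_{ji}^2\ge B^2e^{5\Delta}/(n(D+2))\ge e^{4\Delta}$. Hence $|W_j(\hat\mu_i)-1|\le1/2$.

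On a noise band, $\vartheta_{ji}=0$ and $\zeta_{ji}^2\ge ce^{5\Delta}/n\ge e^{4\Delta}$. Hence $|W_j(\hat\mu_i)|\le e^{-\Delta}$.

Lemma A.3 now gives a breakpoint of $Q$ in $[s_1-\Delta,s_3+2\Delta]\subset I_j$. ∎

### A.3 Proof of Theorems 1 and 2

Take $D=2^m+1$ for Theorem 1 and $D=m+1$ for Theorem 2. By Lemma A.1(i), the programs in question have the form required in Lemma A.4.

Since $t_j=q^{-1}\ln j+O(1)$, every $t\ge0$ is within $O(1)$ of some $t_j$. In the coordinate $z$ of (2), the window $I_j$ is $[v_-y_j-3\kappa\Delta,\ v_+y_j+3\kappa\Delta]$. If this lies in $[\Delta,s_*-\Delta]$, so does $I_j$.

**Critical case.** Let $n=D+1$ and $\Delta=s_*/(8\kappa(n+1))$. If $\ln N\ge CD^3$, then $\Delta\ge C_0(D^2+n)$. Choose rows with $v_+y_{j_\nu}=8\kappa\Delta\nu+O(1)$ for $1\le\nu\le n$. Their windows are disjoint and lie in $[\Delta,s_*-\Delta]$.

The polynomial $Q$ has fewer than $n$ breakpoints. By Lemma A.4, the error therefore exceeds $e^\Delta N^{-\eta}\ge N^{-\eta+c/D}$. This proves both theorems in this case.

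**Non-critical case of Theorem 1.** Let $E=2^{4m}$, $d=5\bar k$ and $n=3d+4\le19m^2\le E$. For a large constant $C_1$, put
$$R=C_1E^2,\qquad\Delta=R^{-(n+1)}\ln N.$$
Then $R^{n+1}\le2^{C_2\Gamma}$ for a constant $C_2$. If $\ln N\ge2^{C\Gamma}$ with $C$ large, it follows that $\Delta\ge C_0(D^2+n)$.

Choose rows with $y_{j_\nu}=\Delta R^\nu+O(1)$ for $1\le\nu\le n$. For $C_1$ large, these rows have $t_j\le t_{\max}$, and in the coordinate $z$ their windows lie in
$$\big[\tfrac12v_-\Delta R^\nu,\ 2v_+\Delta R^\nu\big]\subset[\Delta,s_*-\Delta].\tag{9}$$

Suppose that, on the event of Lemma A.4, some program has error at most $e^\Delta N^{-\eta}$. Take $\tau=\lambda_*$ in the input-limited case and $\tau=1$ in the output-limited case. Then $Q(\tau x)$ has breakpoints $\sigma_\nu$ whose absolute values lie in the intervals (9). For $C_1$ large, they satisfy
$$|\sigma_1|\ge2E^2,\qquad\frac{|\sigma_{\nu+1}|}{|\sigma_\nu|}\ge\frac{v_-R}{4v_+}\ge4E^2 .$$
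This contradicts Lemmas A.1(ii) and A.2. So every program has error greater than $e^\Delta N^{-\eta}\ge N^{-\eta+2^{-C\Gamma}}$.

**Non-critical case of Theorem 2.** Use the same construction with $n=D+1$ and $R=C_1$. The intervals (9) are disjoint, and $Q$ has fewer than $n$ breakpoints. So the error exceeds $e^\Delta N^{-\eta}$, where now $\Delta=C_1^{-(m+3)}\ln N$. ∎

## Appendix B. Proof of the Upper Bound

In this section, we prove Theorem 3. Abbreviate $\mathcal C=\mathcal C_{KK}$ and $\hat{\mathcal C}=\hat{\mathcal C}_{KK}$. Apply Lemma D.2 at $\lambda_*$, noting that $\lambda_*^{-\alpha}=N^{\alpha/(\beta+p)}$ and $\alpha<\beta+p$. For $N\ge N_0$, we get an event $\Omega$ of probability at least $0.995$ on which
$$\mathcal C+\lambda\preceq2(\hat{\mathcal C}+\lambda)\qquad\text{for all }\lambda\ge\lambda_*.\tag{10}$$
For a coefficient sequence $w$, write $\|w\|_{\beta'}^2=\sum_i\mu_i^{1-\beta'}w_i^2$. Since $\mu^{1-\beta'}\le\lambda^{-\beta'}(\mu+\lambda)$, on $\Omega$ we have
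$$\|w\|_{\beta'}^2\le2\lambda^{-\beta'}\|(\hat{\mathcal C}+\lambda)^{1/2}w\|^2\qquad(w\in\mathcal H_K).\tag{11}$$

Fix a row $j$ with $t_j\le t_{\max}$. Put $\lambda=e^{-s_j}$, $w_i=\langle\psi_j,\mathcal A_0\phi_i\rangle$, $B_j^2=\sum_i\mu_i^{1-\beta}w_i^2$ and $\sigma_j^2=\langle\psi_j,V\psi_j\rangle$. Split $w=w^++w^-$, where $w^+$ keeps the coordinates with $\mu_i\ge\lambda$. The series $\langle w^-,u\rangle$ converges by Assumption 2. We have
$$\|w^+\|^2\le\lambda^{\beta-1}B_j^2,\qquad\|w^-\|_{\beta'}^2\le\lambda^aB_j^2,\qquad\mathbb E\langle w^-,u\rangle^2\le\lambda^\beta B_j^2 .$$
The estimated row $\hat w=\hat{\mathcal A}^*\psi_j$ satisfies
$$\hat w-w=-w^--\big(I-\hat{\mathcal C}g_j(\hat{\mathcal C})\big)w^++g_j(\hat{\mathcal C})\delta,\qquad\delta=\frac1N\sum_l\big(\langle w^-,u_l\rangle+\langle\varepsilon_l,\psi_j\rangle\big)u_l .$$

**Bias.** By (11) and Definition 2, on $\Omega$,
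$$\big\|\big(I-\hat{\mathcal C}g_j(\hat{\mathcal C})\big)w^+\big\|_{\beta'}^2\le128\lambda^{1-\beta'}\|w^+\|^2\le128\lambda^aB_j^2 .$$

**Variance.** By (10), (11) and Definition 2, on $\Omega$,
$$\|g_j(\hat{\mathcal C})\delta\|_{\beta'}^2\le256\lambda^{-\beta'}\|(\mathcal C+\lambda)^{-1/2}\delta\|^2 .$$
Now $\mathbb E\delta=\mathcal Cw^-$. Assumptions 1 and 2 give $\|(\mathcal C+\lambda)^{-1/2}u\|^2\le A_1^2\lambda^{-\alpha}\le A_1^2N$ and $\mathbb E\|(\mathcal C+\lambda)^{-1/2}u\|^2\le C\lambda^{-p}$. Splitting into squared mean and variance,
$$\mathbb E\|(\mathcal C+\lambda)^{-1/2}\delta\|^2\le(1+A_1^2)\lambda^\beta B_j^2+C\sigma_j^2\lambda^{-p}/N .$$

**Summing over rows.** Combining these bounds gives
$$\rho_j^{-\bar b}\,\mathbb E\big[1_\Omega\|\hat w-w\|_{\beta'}^2\big]\le Ce^{-as_j-bt_j}\rho_j^{-(1-\gamma)}B_j^2+C\sigma_j^2e^{\bar as_j+\bar bt_j}/N .$$
Since $a,\bar a<2$, the right side is at most $Ce^{2\Delta}N^{-\eta}\big(\rho_j^{-(1-\gamma)}B_j^2+\sigma_j^2\big)$. A row with $t_j>t_{\max}$ has $\rho_j^b<N^{-\eta}$, so it contributes at most $N^{-\eta}\rho_j^{-(1-\gamma)}B_j^2$.

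Finally, $\sum_j\rho_j^{-(1-\gamma)}B_j^2\le B^2$ and $\sum_j\sigma_j^2\le\sigma^2$. Markov's inequality completes the proof. ∎

## Appendix C. Proofs for the Multilevel Algorithm

### C.1 The Non-critical Case

**Lemma C.1 (Accuracy).** Suppose $M\ge16$ and $HMe^{-M/2}\le1/2$. For every level $z$ and every $\xi=e^\zeta>0$,
$$0\le F_z(\xi)\le1,\qquad F_z(\xi)\le3e^{\zeta-z},\qquad1-F_z(\xi)\le3e^{z-\zeta}.$$

*Proof.* Let $z=z_i\nu/H\in[z_i,z_{i+1})$, and let $\iota$ be the parity of $i$. By (5), $T_{z_{i+1}}\le F_z\le T_{z_i}$, so $F_z\in[0,1]$. It remains to prove the second bound for $\zeta\le z$ and the third for $\zeta\ge z$. We use
$$T_{z'}\le e^{2M(\zeta-z')},\qquad1-T_{z'}\le e^{2M(z'-\zeta)}.$$

**Case 1: $\zeta<z_i/2$.** Here $F_z\le e^{2M(\zeta-z_i)}\le e^{\zeta-Mz_i}\le e^{\zeta-z}$.

**Case 2: $\zeta>2z_{i+1}$.** Here $1-F_z\le e^{2M(z_{i+1}-\zeta)}\le e^{-M\zeta}\le e^{z-\zeta}$.

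**Case 3: $z_i/2\le\zeta\le2z_{i+1}$.** In (4), replace the steps with index $i'\le i$ by $1$ and the others by $0$. The sum then telescopes to $e^{z_i/H}$. We bound the two kinds of error this makes.

For $i'\le i$, we have $1-T_{z_{i'}/4}\le e^{-Mz_i/2}\le e^{-M/2}$. These terms fall short by at most $e^{-M/2}e^{z_i/H}$ in total.

For $i'\ge i+2$, we have $\zeta\le z_{i'}/8$, so $T_{z_{i'}/4}\le e^{-4z_{i'}}$. These terms add at most $\sum_{i'\ge2}e^{-3z_{i'}}\le e^{-M/2}$.

The two errors have opposite signs, so $|\Lambda_\iota e^{-z_i/H}-1|\le e^{-M/2}$. As $\nu\le HM$, it follows that $e^z/2\le\Lambda_\iota^\nu\le2e^z$. Hence $\Phi_{\iota,\nu}\le2e^{\zeta-z}$ and $1-\Phi_{\iota,\nu}\le2e^{z-\zeta}$. Therefore
$$F_z\le T_{z_{i+1}}+\Phi_{\iota,\nu}\le3e^{\zeta-z}\quad(\zeta\le z),$$
$$1-F_z\le(1-T_{z_i})+(1-\Phi_{\iota,\nu})\le3e^{z-\zeta}\quad(\zeta\ge z).\qquad∎$$

**Lemma C.2 (Cost).** Fix $H$, and assign any level to each row with $t_j\le t_{\max}$. The estimator with filters (6) on these rows, and zero on the others, is computed with $O(r+\sqrt n)$ matrix operations and $O(r+n)$ linear operations.

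*Proof.* Let $X=\hat{\mathcal C}_{KK}+\lambda_*I$. Let $\Xi=X/\lambda_*$ in the input-limited case and $\Xi=X^{-1}$ in the output-limited case. Let $Z_0$ be $\hat{\mathcal C}_{LK}X^{-1}$ with the rows $t_j>t_{\max}$ set to zero.

1. Compute $Y=\Xi^{2M}$ by $r+1$ squarings.
2. Each $\Lambda_\iota(\Xi)$ is a ratio of polynomials of degree at most $n$ in $Y$. Compute both by Lemma D.1.
3. Compute $\Lambda_\iota(\Xi)^h$ for $h<2H$. Obtain all powers with exponent in $\mathcal E$ by repeated squaring, and then all $\Phi_{\iota,\nu}(\Xi)$. This takes $O(Hr)$ operations.
4. Form $Z_1=\sum_{\iota,\nu}\mathsf D_{\iota,\nu}Z_0\Phi_{\iota,\nu}(\Xi)$, where $\mathsf D_{\iota,\nu}$ projects onto the rows whose level has parity $\iota$ and exponent $\nu$. This takes $O(Hr)$ operations.
5. For each row in block $i$, multiply its row of $Z_0$ by $T_{z_{i+1}}$, multiply its row of $Z_1$ by $T_{z_i}-T_{z_{i+1}}$, and add. Over the common denominator $\prod_{i=0}^n(Y+e^{2Mz_i})$, these multipliers are row-dependent polynomials of degree at most $n+1$ in $Y$. So Lemma D.1 and one solve handle all rows at once.

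In the input-limited case, return the result. In the output-limited case, subtract it from $Z_0$. Every inverted operator is bounded below by a positive multiple of $I$, so the program is defined on every sample. ∎

**Proof of Theorem 4, non-critical case.** The ratio $v_-t_{\max}/s_*$ does not depend on $N$ and is less than $1$. Indeed, it equals $v_-/v_+$ in the input-limited case and $\eta(\beta+p)/a$ in the output-limited case. So we can fix $H$ with
$$(1+1/H)v_-\le v_+,\qquad(1+1/H)v_-t_{\max}\le s_* .$$
For a large constant $C_1$, take
$$r=\lfloor m/C_1\rfloor,\qquad n=\min\{r^2,\lfloor k/C_1\rfloor\},\qquad\Delta=\max\{1,\ 2s_*M^{-n}\}.$$
For $m\ge m_0$, Lemma C.1 applies, Lemma C.2 gives an $(m,k)$-program, and $rn\gtrsim m\bar k=\Gamma$.

The smallest level is $\Delta\le s_*$, consecutive levels have ratio at most $1+1/H$, and the largest is at least $\Delta M^n/2\ge s_*$. Assign to row $j$ the smallest level $z\ge v_-y_j$. Then $z\le s_*$ and $z\le\max\{\Delta,v_+y_j\}$. By (2) and (3), the corresponding $s_j$ satisfies the conditions of Theorem 3.

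It remains to check that (6) is ridge-like at $\lambda=e^{-s_j}$. Put $W=x'g(x)$. In both cases, Lemma C.1 gives $0\le W\le1$, $W\le3x'/\lambda$ and $1-W\le3\lambda/x'$. Since $\min\{1,3t\}\le4t/(1+t)$ for $t\ge0$, and $\lambda_*\le\lambda$, we get
$$0\le g(x)\le\frac4{x+\lambda},\qquad0\le1-xg(x)=1-W+\lambda_*g(x)\le\frac{8\lambda}{x+\lambda}.$$
Theorem 3 bounds the error by $Ce^{2\Delta}N^{-\eta}\le C'N^{-\eta+C'2^{-rn}}$. This is the claim once $m_0$ is large. ∎

### C.2 Special Case: The Contours Coincide

Here we use the classical arithmetic–geometric mean recursion. Start from $[x_0^-,x_0^+]=[\lambda_*,1]$, and set
$$f_i(x)=\tfrac12\Big(x+\frac{x_i^-x_i^+}x\Big),\qquad x_{i+1}^-=\sqrt{x_i^-x_i^+},\qquad x_{i+1}^+=\tfrac12(x_i^-+x_i^+).$$
On $[x_i^-,x_i^+]$, the map $f_i$ has two monotone branches, each onto $[x_{i+1}^-,x_{i+1}^+]$. Let
$$\omega_i(x)=\big[(x^2-(x_i^-)^2)((x_i^+)^2-x^2)\big]^{-1/2}.$$
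Direct substitution gives Gauss's identity $\omega_{i+1}(f_i(x))\,|f_i'(x)|=2\omega_i(x)$.

Write $x^{(0)}=x$ and $x^{(i+1)}=f_i(x^{(i)})$. The interval $[\lambda_*,1]$ splits into $2^r$ pieces, each mapped bijectively onto $[x_r^-,x_r^+]$ by $x\mapsto x^{(r)}$. By Gauss's identity, the pieces have equal $\omega_0$-mass. The total mass is $O(\ln N)$, and $\omega_0(x)\ge1/x$. So each piece has length at most $\Delta=C2^{-r}\ln N$ in the coordinate $s$.

Each piece contains a point $\lambda$ with $\lambda^{(r)}=x_r^+$. For $t_j\le t_{\max}$ we have $s_{\rm bias}(t_j)=s_{\rm var}(t_j)\in[0,s_*]$. We can therefore choose $\lambda_j\in[\lambda_*,1]$ with
$$\lambda_j^{(r)}=x_r^+,\qquad|\ln(1/\lambda_j)-s_{\rm bias}(t_j)|\le\Delta .$$

For $x,\lambda>0$ we have $f_i(x)+f_i(\lambda)=\frac12(x+\lambda)\big(1+x_i^-x_i^+/(x\lambda)\big)$. Iterating gives
$$\frac1{x+\lambda_j}=\frac1{x^{(r)}+x_r^+}\prod_{i=0}^{r-1}\frac12\Big(1+\frac{x_i^-x_i^+}{\lambda_j^{(i)}x^{(i)}}\Big).\tag{12}$$

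Start from $X_0=\hat{\mathcal C}_{KK}+\lambda_*I$, and let $Z_0$ be $\hat{\mathcal C}_{LK}$ with the rows $t_j>t_{\max}$ set to zero. Iterate
$$X_{i+1}=f_i(X_i),\qquad Z_{i+1}=\tfrac12\big(Z_i+\mathsf D_iZ_iX_i^{-1}\big),$$
where $\mathsf D_i$ has entry $x_i^-x_i^+/\lambda_j^{(i)}$ on each retained row $j$ and zero elsewhere. Return $Z_r(X_r+x_r^+I)^{-1}$.

This program uses $2r+1$ solves and $O(r)$ linear operations. By (12), its filters are $g_j(x)=1/(x+\lambda_*+\lambda_j)$, which are ridge-like at $\lambda_j$. Theorem 3 with $r=\lfloor m/C_1\rfloor$ completes the proof of Theorem 4. ∎

## Appendix D. Auxiliary Results

**Lemma D.1 (Paterson–Stockmeyer evaluation [9]).** Let $Y$ be a square value and $Z$ a rectangular value. For any scalars $\theta_i$ and diagonal operators $\mathsf D_i$, the values $\sum_{i\le n}\theta_iY^i$ and $\sum_{i\le n}\mathsf D_iZY^i$ can be computed with $O(\sqrt n)$ matrix operations and $O(n)$ linear operations.

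*Proof.* Let $h=\lceil\sqrt{n+1}\rceil$. Compute $Y^h$ and $Z,ZY,\dots,ZY^{h-1}$. With $\mathsf D_i=0$ for $i>n$, apply Horner's rule in $Y^h$ to
$$\sum_{i<h}\Big(\sum_{i'<h}\mathsf D_{ih+i'}ZY^{i'}\Big)(Y^h)^i .$$
The inner sums need only linear operations. The scalar case is the same, with $I$ in place of $Z$. ∎

**Lemma D.2 (Covariance concentration; [6], see also [1, Appendix D]).** Under Assumptions 1 and 2, there is a constant $C$ with the following property. If $0<\lambda\le1$, $\tau\ge1$ and $N\ge C\tau\lambda^{-\alpha}\ln(e/\lambda)$, then with probability at least $1-2e^{-\tau}$,
$$\big\|(\mathcal C_{KK}+\lambda)^{-1/2}(\hat{\mathcal C}_{KK}-\mathcal C_{KK})(\mathcal C_{KK}+\lambda)^{-1/2}\big\|\le\tfrac12 .$$
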